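\documentclass[letterpaper,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\def\indep{\perp\!\!\!\!\perp}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{The price of causal explanations of quantum correlations:\\ Each fine-tuned parameter buys at most a factor of two in Bell-inequality violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wood and Spekkens showed that a classical causal model can violate a Bell inequality without signalling only if at least one of its parameters is fine-tuned. We bound how many must be. For any number of parties, settings and outcomes, if a causal structure can be made to respect no-signalling and the independence of the settings by tuning $k$ parameters, then it violates Bell inequalities by a ratio of at most $2^k$. The bound covers superluminal, superdeterministic and acyclic retrocausal models. The case $k=0$ contains the original theorem, and the resulting lower bound on the number of parameters is attained for every $k$. The fine-tuning needed to explain measurements on $m$ entangled pairs therefore grows linearly with $m$, even with noise, and it can be $m-O(\log m)$ when the settings are freely chosen. We prove similar bounds when the independences hold only approximately and when the settings may be correlated.
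\end{abstract}

\maketitle

\section{Introduction}

Two variables that are causally connected can nevertheless be statistically independent. Noise-cancelling headphones achieve this by adding a second causal path from the street to the ear, adjusted so as to undo the first. The adjustment comes in degrees. To cancel one tone it is enough to set an amplitude and a phase, whereas a broad band of tones calls for many such settings. An explanation that needs one coincidence might be tolerated. One that needs a further coincidence whenever the experiment is enlarged is much harder to defend.

Wood and Spekkens~\cite{WS} showed that Bell's theorem~\cite{Bell} can be read as a statement about such cancellations. In a two-party Bell experiment the settings are independent, and neither party can signal to the other. They proved that no classical causal model that violates a Bell inequality has these independences for all values of its parameters. Superluminal influences, superdeterminism and acyclic retrocausation thus all require fine-tuning. Their theorem leaves open whether one tuned parameter might account for every Bell experiment, however large.

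Later work has widened the scope of the theorem. Cavalcanti~\cite{Cav} extended it to contextuality and dropped the independence of the settings, and J.~C.~Pearl and Cavalcanti~\cite{PC} treated any number of parties. Theirs is, to our knowledge, the strongest previous result for Bell experiments. There are also analogues for Wigner's-friend experiments~\cite{Ying} and for some other causal structures~\cite{KPC}. In all of these the conclusion is that \emph{some} fine-tuning is needed. Cavalcanti~\cite{Cav} raised the question of a version that is robust to experimental imperfection.

Quantitative work has mostly measured the strength of the hidden influence~\cite{TB,Chaves,HB}, which is different from the tuning needed to conceal it. Closer to our question, Sen and Valentini~\cite{SV} quantified the fine-tuning of superdeterministic models for an experiment with several mechanisms for choosing the settings, and Daley, Resch and Spekkens~\cite{DRS} found that particular classical models overfit experimental data. In statistics, unfaithful parameters are known to have measure zero~\cite{Meek}, and the volume of nearly unfaithful ones has been studied for Gaussian models~\cite{Uhler,Lin}.

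Our main conclusion is a lower bound that holds for every acyclic causal structure at once. We count tuned parameters by the codimension $k$ of the set of parameter values for which the independences hold. We measure the violation by a ratio $R$, defined in Sec.~\ref{sec:bell}, which equals $1$ exactly for local correlations. For instance, $R\ge 1/\omega$ if the correlations always win a game whose classical value is $\omega$. We prove that
\[
k\ \ge\ \log_2 R .
\]
For every $k$ there are nonsignalling correlations for which this bound, rounded up, gives the exact minimum $k$. For quantum correlations it shows that fine-tuning is extensive: $m$ copies of the Clauser-Horne-Shimony-Holt (CHSH) experiment~\cite{CHSH} require $\Theta(m)$ tuned parameters.

We then relax the independences in two ways. If they are required only to within $\epsilon$, the fraction of parameter space that complies is $O(\epsilon^\kappa)$ for every $\kappa<\frac14\log_2R$. If the settings are allowed to be correlated, then no-signalling alone costs at least $\frac12\log_2R$ parameters. The last result contains the theorem of Ref.~\cite{PC} for Bell experiments.

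The main step is to show that a small codimension forces a narrow bottleneck in the causal structure. Three of the supporting ideas are borrowed. Guessing the contents of a bottleneck is a standard device in communication complexity~\cite{BHMR}. The proof of Theorem~\ref{thm:approx} uses the rounding method of Chekuri and Madan~\cite{CM}. The use of covariance ranks in the appendix is modelled on trek separation for Gaussian models~\cite{STD}.

\section{Causal models and the counting of tuned parameters}
\label{sec:models}

We use the standard framework~\cite{Pearl,WS}. A \textbf{causal structure} $G$ is a finite directed acyclic graph whose vertices are variables, some observed and the rest hidden. Each variable $X$ has a finite number $|X|\ge2$ of values, and we write
\[
q_X=|X|-1,\qquad\text{so that}\qquad |X|\le 2^{q_X}.
\]
No bound is placed on the number or size of the hidden variables, and they may have parents. A variable without parents is \emph{exogenous}. Every variable counts as one of its own ancestors. We fix an ordering of the variables in which parents precede their children.

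A \textbf{causal model} supplies, for each $X$, a table $K_X(x|p)$ of probabilities for $X=x$ given the joint value $p$ of its parents $\Pa(X)$. The joint distribution is the product of the tables. We call $K_X(\cdot|p)$ a \emph{row} and $K_X(x|\cdot)$ a \emph{column}. Equivalently, each variable is a function of its parents and of its own noise variable, with all the noise variables independent. The entries of the first $q_X$ columns of each table are the \emph{parameters}. They range over a product of simplices $\Theta$.

A list of independence relations holds on a subset $Z\subseteq\Theta$ defined by polynomial equations. This subset is nonempty, since it contains the model whose tables are all uniform. Its dimension is the largest $d$ such that its projection onto some $d$ of the parameters has nonempty interior. The \textbf{codimension} $\dim\Theta-\dim Z$ is therefore the least number of parameters that must be adjusted so that all the others can vary over an open set without spoiling the independences.

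For a particular model $\theta\in Z$, the \textbf{number of tuned parameters} is the codimension of the part of $Z$ that lies in a sufficiently small ball around $\theta$. It is at least the codimension of $Z$. Our lower bounds apply to the smaller of these two numbers, and our upper bounds to the larger.

One identity will be used repeatedly. If $Y$ precedes $X$ and $y$ is a value of $Y$, define the \textbf{dependence vector}
\[
w_{Y,y}(p)=\Cov\big(1_{\Pa(X)=p},\,1_{Y=y}\big).
\]
Its entries sum to zero, and it is determined by the tables that precede $X$. Since $X$ is independent of the earlier variables given its parents,
\begin{equation}\label{eq:transmit}
\Cov\big(1_{X=x},1_{Y=y}\big)=\sum_pK_X(x|p)\,w_{Y,y}(p)=:(K_Xw_{Y,y})(x).
\end{equation}
This holds also when $Y$ is itself a parent of $X$.

\section{Bell correlations and some causal explanations of them}
\label{sec:bell}

In a Bell experiment with $n$ parties, the observed variables are the settings $S_1,\dots,S_n$ and the outcomes $A_1,\dots,A_n$. We write $P(a,s)$ for their joint distribution, and use the subscript $-i$ for all parties other than $i$. The independences to be explained are
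\begin{equation}\label{eq:ind}
(S_i\indep S_{-i}A_{-i})\qquad\text{for every } i .
\end{equation}
For two parties, with settings $S,T$ and outcomes $A,B$, these are equivalent to the relations $(S\indep T)$, $(A\indep T\,|\,S)$ and $(B\indep S\,|\,T)$ of Ref.~\cite{WS}.

\subsection{The size of a violation}

A conditional distribution $Q(a|s)$ is \textbf{local} if it is a mixture of products $\prod_iQ_i(a_i|s_i)$. The \textbf{Bell ratio} $R(P)$ is the least $R$ for which
\begin{equation}\label{eq:ratio}
P(a,s)\le R\,\pi(s)\,Q(a|s)\qquad\text{for all } a,s,
\end{equation}
for some local $Q$ and some distribution $\pi$ on the settings. We write $R^*(P)$ for the least such $R$ when $\pi(s)$ is required to be $P(s)$. Thus $R\le R^*$, and $R^*-1$ is the usual generalized robustness of nonlocality. Summing Eq.~\eqref{eq:ratio} shows that $R(P)\ge1$, with equality exactly when $P(a|s)$ agrees with a local distribution on the settings that occur.

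Both ratios can be bounded below using games. In a game, a referee accepts the outcomes with a probability that depends on $a$ and $s$. The \emph{classical value} is the largest winning probability of a local distribution.

\begin{lemma}\label{lem:game}
(i) Suppose that $P$ wins a game with probability at least $p$ for each $s$ that occurs, and that the classical value is $\omega$ when the settings are drawn from $P(s)$. Then $R(P)\ge p/\omega$.

(ii) Suppose that every $s$ occurs. If, for some distribution of the settings, $P(a|s)$ wins with average probability $p$ and the classical value is $\omega$, then $R^*(P)\ge p/\omega$.
\end{lemma}

\begin{proof}
Let $\omega_Q(s)$ be the winning probability at $s$ of the $Q$ in Eq.~\eqref{eq:ratio}. In case (i) we have $pP(s)\le R\,\pi(s)\omega_Q(s)$, so the Cauchy-Schwarz inequality gives
\[
\sqrt p=\sum_sP(s)\sqrt p\le\sum_s\sqrt{R\,\pi(s)}\,\sqrt{P(s)\omega_Q(s)}\le\sqrt{R\,\omega}.
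\]
Part (ii) follows by averaging the inequality $P(a|s)\le R^*Q(a|s)$.
\end{proof}

\subsection{Explanations with few tuned parameters}
\label{sec:mask}

Consider two parties with independent settings and $m$-bit outcomes, whose correlations have the form
\begin{equation}\label{eq:xor}
P(a,b|s,t)=2^{-m}\,p_{st}(a\oplus b),
\end{equation}
where each $p_{st}$ is a distribution on $\{0,1\}^m$. These correlations have a model with at most $m$ tuned parameters, whatever the number of settings. The model elaborates the one-time pad described in Ref.~\cite{WS}.

Let $S$, $T$ and hidden bits $\lambda_1,\dots,\lambda_m$ be exogenous. A hidden $m$-bit variable $C$ has parents $S,T$ and binary children $C_1,\dots,C_m$. A hidden bit $Y_j$ has parents $C_j,\lambda_j$. The parents of $A$ are $S$ and the $\lambda_j$, and those of $B$ are $T$ and the $Y_j$. To reproduce Eq.~\eqref{eq:xor}, draw $C$ from $p_{st}$, let $C_j$ be its $j$th bit, take the $\lambda_j$ uniform, and set
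\[
Y_j=C_j\oplus\lambda_j,\qquad A=(\lambda_1,\dots,\lambda_m),\qquad B=(Y_1,\dots,Y_m).
\]

Now let all the parameters vary. The relation $(T\indep SA)$ always holds. Suppose that
\begin{equation}\label{eq:pad}
\sum_{\lambda}K_{\lambda_j}(\lambda)\big[K_{Y_j}(1|0,\lambda)-K_{Y_j}(1|1,\lambda)\big]=0,\qquad j=1,\dots,m.
\end{equation}
Given $S$, $T$ and the $C_j$, the $Y_j$ are then independent with fixed distributions, so $(S\indep TB)$ holds too. Mixing the tables of our model slightly with uniform tables gives interior solutions of Eq.~\eqref{eq:pad} arbitrarily close to it. Near such a solution, the $j$th equation can be solved for one entry of $K_{Y_j}$. At most $m$ parameters are therefore tuned.

This explanation is superluminal or retrocausal, according to where in spacetime the hidden variables are placed. It has a superdeterministic version as well. Give $S$ and $T$ one hidden exogenous parent each, which they copy, and let these two variables replace $S$ and $T$ as the parents of $C$. The same $m$ equations suffice.

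One tuned parameter can thus conceal an arbitrarily complicated binary function of the settings. This is why a lower bound cannot be had by counting the no-signalling equations, or the bits that the parties would need to exchange.

\section{Proof of the lower bound on fine-tuning in causal explanations of Bell inequality violations}
\label{sec:theorem}

We name the assumptions so that they can be compared with those of Ref.~\cite{WS}.

\begin{quote}
CAUSAL: The distribution $P(a,s)$ is produced by a causal model with structure $G$, in the sense of Sec.~\ref{sec:models}.
\end{quote}
\begin{quote}
TUNE$(k)$: The parameters of $G$ for which Eq.~\eqref{eq:ind} holds form a set of codimension at most $k$.
\end{quote}
\begin{quote}
FREE: The settings are exogenous in $G$.
\end{quote}

The assumption FREE excludes superdeterminism, but allows superluminal and retrocausal influences.

\begin{theorem}\label{thm:main}
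For any number of parties, settings and outcomes,
\begin{align*}
\mathrm{CAUSAL}+\mathrm{TUNE}(k)\ &\Rightarrow\ R(P)\le2^k,\\
\mathrm{CAUSAL}+\mathrm{TUNE}(k)+\mathrm{FREE}\ &\Rightarrow\ R^*(P)\le2^k.
\end{align*}
\end{theorem}

The no-fine-tuning assumption of Ref.~\cite{WS} implies TUNE$(0)$, and a Bell violation implies $R(P)>1$. Their contradiction is therefore the case $k=0$ for two parties. Note also that $P$ itself is not required to satisfy Eq.~\eqref{eq:ind} exactly.

We need two lemmas. The first says that a bottleneck limits the violation. Given sets of variables $M$ and $N$, which may overlap, let $G_M$ be $G$ with all arrows into $M$ removed. Call $(M,N)$ a \textbf{bottleneck} if
\begin{enumerate}
\item every parent in $G_M$ of a member of $N$ is in $N$, and
\item for $i\ne j$, every common ancestor in $G_M$ of $S_i$ and $S_j$, or of $S_i$ and $A_j$, is in $N$.
\end{enumerate}

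\begin{lemma}\label{lem:cut}
If $(M,N)$ is a bottleneck, then every $P$ produced by $G$ satisfies
\[
R(P)\le\prod_{X\in M}|X|\prod_{X\in N}|X| .
\]
The same bound holds for $R^*(P)$ if the settings are exogenous and none of them is in $M$.
\end{lemma}

\begin{proof}
In the model for $P$, replace the table of each $X\in M$ by the uniform one. This gives a model $P'$ on $G_M$. Comparing the two products of tables factor by factor,
\begin{equation}\label{eq:guess}
P(a,s)\le P'(a,s)\prod_{X\in M}|X| .
\end{equation}

Condition $P'$ on a joint value $c$ of $N$ that has positive probability. By property 1, this only fixes the variables of $N$, and leaves the distribution of all other noise variables unchanged. Let $E_i$ be the set of ancestors of $S_i$ in $G_M$ that lie outside $N$, and let $\lambda$ be the noise of the variables outside $N\cup\bigcup_iE_i$. By property 2, the $E_i$ are disjoint, and $A_i$ is a function of $\lambda$ and the noise on $E_i$. The setting $S_i$ is a function of the noise on $E_i$ alone.

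Conditioning further on the settings $s$ therefore leaves $\lambda$ and the $n$ blocks of noise independent. It does not alter the distribution of $\lambda$, and the distribution of the $i$th block depends only on $s_i$. Hence $P'(a,s,c)=P'(s,c)\,Q_c(a|s)$ for a local $Q_c$, whose responses to settings of probability zero can be chosen arbitrarily. It follows that
\[
P'(a,s)\le P'(s)\sum_cQ_c(a|s).
\]
The sum has at most $\prod_{X\in N}|X|$ terms, and their average is local. With Eq.~\eqref{eq:guess}, this gives Eq.~\eqref{eq:ratio} for $\pi(s)=P'(s)$. Under the additional hypothesis, $P'(s)=P(s)$.
\end{proof}

The second lemma shares out the codimension among the variables. For $\theta\in\Theta$, let $F_X$ be the field generated over $\mathbb Q$ by the tables that precede $X$. It contains every probability that involves only variables preceding $X$. Define the \textbf{defect} $d_X\ge0$ to be the number of parameters in $K_X$ minus their transcendence degree over $F_X$. Informally, $d_X$ counts the equations that $K_X$ obeys once the earlier tables are given.

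\begin{lemma}\label{lem:generic}
A set $Z\subseteq\Theta$ of codimension at most $k$ contains a point for which $\sum_Xd_X\le k$.
\end{lemma}

\begin{proof}
The projection of $Z$ onto some $\dim Z$ of the parameters contains an open set. That set contains a point whose coordinates are algebraically independent over $\mathbb Q$, since the other points form a countable union of null sets. Take a preimage $\theta\in Z$. Its parameters have transcendence degree at least $\dim\Theta-k$ over $\mathbb Q$. Transcendence degrees add in a tower of fields, so this degree also equals $\dim\Theta-\sum_Xd_X$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:generic} to the set on which Eq.~\eqref{eq:ind} holds. All probabilities in this proof refer to the resulting point $\theta$. This need not be the model that produces $P$, as its only role is to locate a bottleneck in $G$.

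Let $M$ be the set of variables $X$ such that $K_Xw=0$ for some nonzero dependence vector $w$ of $X$. Let $N$ be the set of variables that are constant, meaning that they take one value with probability one.

We first show that these sets are small. If $X\in M$, each of the first $q_X$ columns of $K_X$ satisfies a nontrivial linear equation with coefficients in $F_X$, so $d_X\ge q_X$. If $X\in N$, every row whose parent value has positive probability consists of zeros and ones, so $d_X$ is at least $q_X$ times the number of such rows. There is always one such row. If $X\in M\cap N$ there are at least two, since otherwise $\Pa(X)$ would be constant and all the dependence vectors would vanish. Therefore
\begin{equation}\label{eq:budget}
\sum_{X\in M}q_X+\sum_{X\in N}q_X\le\sum_Xd_X\le k .
\end{equation}

Next we check property 1. Suppose that $X\in N$ has a parent $Y\notin N$ in $G$. Then some $w_{Y,y}$ is nonzero. But $X$ is constant, so $K_Xw_{Y,y}=0$ by Eq.~\eqref{eq:transmit}. Thus $X\in M$, and $X$ has no parents in $G_M$.

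For property 2 we prove a more general claim: \emph{if $X$ and $Y$ are independent, then each of their common ancestors in $G_M$ is in $N$.} We allow $X=Y$, and use induction on the sum of the positions of $X$ and $Y$ in the ordering.

If $X=Y$, then $X$ is independent of itself and hence constant, and property 1 gives the claim. Otherwise we may assume that $Y$ precedes $X$. A common ancestor $W$ cannot be $X$, so in $G_M$ it is an ancestor of some parent $X'$ of $X$. In particular $X\notin M$. Independence and Eq.~\eqref{eq:transmit} give $K_Xw_{Y,y}=0$ for all $y$, and since $X\notin M$ this forces $w_{Y,y}=0$ for all $y$. So $Y$ is independent of $\Pa(X)$, and therefore of $X'$. The induction hypothesis for $X'$ and $Y$ gives $W\in N$.

By Eq.~\eqref{eq:ind}, the claim applies to the pairs $S_i,S_j$ and $S_i,A_j$ with $i\ne j$. So $(M,N)$ is a bottleneck. Lemma~\ref{lem:cut}, Eq.~\eqref{eq:budget} and $|X|\le2^{q_X}$ now give $R(P)\le2^k$. An exogenous variable has no nonzero dependence vector and is never in $M$, so under FREE we also obtain $R^*(P)\le2^k$.
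\end{proof}

\medskip
We now compare the theorem with the models of Sec.~\ref{sec:mask}. Let $f(P)$ be the least number of tuned parameters in any causal model for $P$, and let $f^*(P)$ be the least number in a model that satisfies FREE. The \emph{CHSH correlations of strength $p$} have binary settings and uniformly distributed binary outcomes, with $a\oplus b=st$ holding with probability $p$ for each $s,t$. A noisy entangled pair of qubits realizes them for any $1/2\le p\le\cos^2(\pi/8)$. In all of the following examples the settings are independent and uniform.

\begin{corollary}\label{cor:tight}
(i) For every $m\ge1$ there are two-party nonsignalling correlations with $R(P)>2^{m-1}$ and $f(P)=f^*(P)=m$. In particular, the base $2$ in Theorem~\ref{thm:main} cannot be lowered.

(ii) For $m$ independent copies of the CHSH correlations of strength $p>3/4$, held by $2m$ parties,
\[
m\log_2(4p/3)\le f(P)\le m .
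\]
At $p=\cos^2(\pi/8)$ the lower bound exceeds $0.186\,m$. If two parties hold all the copies, then $f(P)$ still grows linearly with $m$.

(iii) For every $m\ge2$ there are two-party quantum correlations, obtained from $m$ maximally entangled pairs of qubits, with
\[
m-2\log_2m-2\le f^*(P)\le m .
\]
\end{corollary}

\begin{proof}
The two-party examples all have the form of Eq.~\eqref{eq:xor}, which gives the upper bounds. For $2m$ parties, take $m$ disjoint copies of the one-bit model. The lower bounds come from Theorem~\ref{thm:main} and Lemma~\ref{lem:game}.

(i) Let $g=2^m$. Take settings $s,t\in\mathbb F_g^2$, and outcomes that are uniform in $\mathbb F_g$ subject to $a+b=s\cdot t$. These correlations always win the game defined by that equation. For a nontrivial additive character $\chi$, the $g^2\times g^2$ matrix $\chi(s\cdot t)$ has orthogonal rows and operator norm $g$. A deterministic local strategy therefore wins with probability
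\[
\frac1g\sum_\chi\mathbb E_{s,t}\,\chi(a(s))\,\chi(b(t))\,\chi(s\cdot t)\le\frac1g\Big(1+\frac{g-1}{g}\Big)<\frac2g .
\]
Hence $R(P)>2^{m-1}$, and the integer $f(P)$ is at least $m$.

(ii) With $2m$ parties, the game of winning all $m$ CHSH games has classical value $(3/4)^m$, because under a deterministic strategy the $m$ results are independent. The distribution $P$ wins it with probability $p^m$ for every choice of settings.

With two parties, fix $p'$ with $3/4<p'<p$, and consider the game of winning more than $p'm$ of the copies. Rao's concentration bound~\cite{Rao} states that, for a fixed two-player game and a fixed fraction exceeding its classical value, the classical probability of winning more than that fraction of $m$ parallel copies is at most $2^{-cm}$, for some $c>0$ and all large $m$. For large $m$, the distribution $P$ does so with probability at least $1/2$ for every choice of settings. Hence $f(P)\ge cm-1$.

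(iii) We use the Khot-Vishnoi game, as analyzed by Buhrman, Regev, Scarpa and de Wolf~\cite{BRSW}. Let $g=2^m$. The settings are cosets of the Hadamard code $H\cong\{0,1\}^m$ in $\{0,1\}^g$, and an outcome is an element of the chosen coset. The vectors $v_a=g^{-1/2}((-1)^{a_1},\dots,(-1)^{a_g})$, with $a$ ranging over a coset, form an orthonormal basis. Measuring a maximally entangled state in these bases gives
\[
P(a,b|s,t)=\langle v_a,v_b\rangle^2/g .
\]
This has the form of Eq.~\eqref{eq:xor} once each coset is identified with $H$ by a choice of representative.

It is shown in Ref.~\cite{BRSW} that for each $\eta\in[0,1/2]$ there is a game which these correlations win with probability at least $(1-2\eta)^2$, and whose classical value is at most $g^{-\eta/(1-\eta)}$. For $\eta=1/2-1/m$, the first number is $4/m^2$ and the second is at most $2^{4-m}$. So $R^*(P)\ge2^{m-2}/m^2$.
\end{proof}

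\section{Relaxing the independences}

\subsection{Approximate independence}

An experiment can establish Eq.~\eqref{eq:ind} only to finite precision. A codimension does not by itself determine how many parameter values pass such a test, because several weak influences in series may combine into a very weak one. A separate argument is needed. Define
\[
\delta(X,Y)=\max_{x,y}\big|\Cov(1_{X=x},1_{Y=y})\big| ,
\]
and let $\Delta(\theta)$ be the largest of the numbers $\delta(S_i,S_j)$ and $\delta(S_i,A_j)$ with $i\ne j$.

\begin{theorem}\label{thm:approx}
Suppose that $G$ can produce $P$, and let $\theta$ be drawn from a prior with bounded density on $\Theta$. For every $\kappa<\frac14\log_2R(P)$ there is a constant $c$, depending on $G$, $\kappa$ and the prior, such that
\[
\Pr[\Delta(\theta)\le\epsilon]\le c\,\epsilon^\kappa\qquad\text{for all }0<\epsilon<1 .
\]
\end{theorem}

For the structure of Sec.~\ref{sec:mask} with the uniform prior, this probability is at least a constant times $\epsilon^m$, since $\Delta$ is Lipschitz and vanishes on a smooth set of codimension $m$. By Corollary~\ref{cor:tight}(i), the coefficient $\frac14$ therefore cannot be raised above $1$.

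\medskip
\begin{proof}
It suffices to treat the uniform prior, under which the rows of all the tables are independent. Let $\alpha_X$ be the minimum of $\|K_Xw\|_\infty/\|w\|_1$ over the nonzero dependence vectors of $X$, with $\alpha_X=1$ if there are none. Let $\beta_X=\delta(X,X)$. Both numbers lie in $[0,1]$. We show that the product
\[
\Pi=\prod_X(\alpha_X\beta_X)^{q_X}
\]
is rarely small, and that it must be small when $\Delta$ is.

\emph{Step 1: $\mathbb E\,\Pi^{-\gamma}<\infty$ for $0<\gamma<1$.} Fix the tables that precede $X$. Let $\mu$ be the distribution of $\Pa(X)$, and let $b$ be the number of rows of $K_X$. Consider a nonzero dependence vector $w$, scaled so that $\|w\|_1=1$. Some $p$ has $|w(p)|\ge1/b$. Since
\[
\sum_{p'}\big[w(p)\mu(p')-w(p')\mu(p)\big]=w(p),
\]
some $p'$ has $|w(p)\mu(p')-w(p')\mu(p)|\ge b^{-2}$. Conditioning on all rows other than $p$ and $p'$, we see that the first $q_X$ coordinates of $K_Xw$ and of $K_X\mu$ have a joint density on $[-1,1]^{2q_X}$ that is bounded in terms of $G$ alone. Those of $K_X\mu$ have a bounded density even if there is no such $w$, because some $\mu(p)\ge1/b$.

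The vector $K_X\mu$ is the distribution of $X$. So $\beta_X$ is at least half the sup-norm distance from its first $q_X$ coordinates to $\{0,1\}^{q_X}$. The function $\|z\|^{-\gamma q}$ is locally integrable on $\mathbb R^q$. Summing over the finitely many dependence vectors, we find that the conditional expectation of $(\alpha_X\beta_X)^{-\gamma q_X}$ is bounded, uniformly in the earlier tables. Integrating out the tables from last to first completes this step. In particular, $\Pi>0$ almost surely.

\emph{Step 2: dependence along a trek.} A \emph{trek} is a pair of directed paths, possibly trivial or overlapping, that start at the same variable $W$. If they end at $X$ and $Y$, then
\begin{equation}\label{eq:trek}
\delta(X,Y)\ge\beta_W\prod_V\alpha_V ,
\end{equation}
where $V$ runs over the non-initial vertices of both paths, with multiplicity. To see this, note that $\delta(X,Y)\ge\alpha_X\,\delta(X',Y)$ whenever $X'$ is a parent of $X$ and $Y$ does not come after $X$. If $Y$ precedes $X$, this follows from Eq.~\eqref{eq:transmit} and the bound $\delta(X',Y)\le\max_y\|w_{Y,y}\|_1$. If $Y=X$, it follows from $|\Cov(1_E,1_F)|\le\mathrm{Var}(1_E)$, which holds for any two events. Repeatedly shortening the path with the later endpoint gives Eq.~\eqref{eq:trek}.

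\emph{Step 3: a random bottleneck.} Suppose that $\Delta(\theta)\le\epsilon$ and $\Pi>0$. Put
\[
L=\ln(1/\epsilon),\qquad u_X=\ln(1/\alpha_X),\qquad v_X=\ln(1/\beta_X).
\]
Form a directed graph with three vertices $X^\uparrow,X^\circ,X^\downarrow$ for each variable $X$. With $X'$ ranging over the parents of $X$, its edges and their lengths are
\[
X^\uparrow\xrightarrow{\,u_X\,}X'^{\uparrow},\qquad
X^\uparrow\xrightarrow{\,v_X\,}X^\downarrow,\qquad
X'^{\downarrow}\xrightarrow{\,0\,}X^\circ,\qquad
X^\circ\xrightarrow{\,u_X\,}X^\downarrow .
\]
Paths from $X^\uparrow$ to $Y^\downarrow$ correspond to treks. By Eq.~\eqref{eq:trek}, every path from $S_i^\uparrow$ to $S_j^\downarrow$ or $A_j^\downarrow$, with $i\ne j$, has length at least $L$.

Following Ref.~\cite{CM}, let $h_j(z)$ be the distance from the set $\{S_i^\uparrow:i\ne j\}$ to the vertex $z$, and draw $\tau$ uniformly from $[0,L)$. Cut an edge with tail $z$ and length $\ell$ if
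\[
h_j(z)\le\tau<h_j(z)+\ell\qquad\text{for some }j .
\]
Along each of the paths just mentioned, $h_j$ starts at $0$ and ends at $L$ or more, so some edge of the path is cut. As $j$ varies, $h_j(z)$ takes at most two values, namely the distances from the nearest and second nearest $S_i^\uparrow$. An edge of length $\ell$ is therefore cut with probability at most $2\ell/L$. For fixed $X$, the edges $X^\uparrow\to X'^{\uparrow}$ are all cut together.

Put $X$ in $N$ if $X^\uparrow\to X^\downarrow$ is cut. Put $X$ in $M$ if any edge with tail $X^\uparrow$ or $X^\circ$ is cut. Since $N\subseteq M$, property 1 holds. A trek in $G_M$ has no non-initial vertex in $M$, so the only one of its edges that can have been cut is $W^\uparrow\to W^\downarrow$. This gives property 2. Applying Lemma~\ref{lem:cut} and averaging over $\tau$,
\[
\log_2R(P)\le\sum_Xq_X\Big(\frac{4u_X+2v_X}{L}+\frac{2v_X}{L}\Big)=\frac{4\ln(1/\Pi)}{L}.
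\]

Thus $\Delta\le\epsilon$ implies $\Pi\le\epsilon^{(\log_2R)/4}$. The theorem follows from Markov's inequality and Step 1, with $\gamma$ close to $1$.
\end{proof}

\subsection{Correlated settings}

Refs.~\cite{Cav,PC} do not assume that the settings are independent. One can accordingly ask for the cost of no-signalling alone, even in its weakest form,
\begin{equation}\label{eq:ns}
(A_i\indep S_{-i}\,|\,S_i)\qquad\text{for every }i .
\end{equation}

\begin{theorem}\label{thm:corr}
If the parameters of $G$ for which Eq.~\eqref{eq:ns} holds form a set of codimension at most $k$, then every $P$ produced by $G$ satisfies $R(P)\le4^k$.
\end{theorem}

The proof is in Appendix~\ref{app:corr}. At $k=0$ the theorem says that a model which satisfies Eq.~\eqref{eq:ns} without fine-tuning yields local correlations. This is the result of Ref.~\cite{PC} for Bell experiments. The treatment of Kochen-Specker experiments in that work uses an additional symmetry assumption, which we do not quantify.

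\section{Conclusions}

The need for fine-tuning found by Wood and Spekkens is the first case of a quantitative law. A causal structure that can reach a Bell ratio $R$ respects the observed independences only on a set of codimension at least $\log_2R$. Some quantum experiments therefore require a number of tuned parameters proportional to the number of entangled pairs, and no arrangement of hidden variables allows a bounded number to serve for all of them. The linear growth survives noise, approximate independence and correlated settings. If the tuning is to be attributed to a symmetry, as proposed for instance in Ref.~\cite{Almada}, then that symmetry must supply at least this many independent constraints.

Several questions remain. The constant in Theorem~\ref{thm:main} is optimal, but we do not know the best constants in Theorems~\ref{thm:approx} and~\ref{thm:corr}. We have not shown that $\log_2R(P)$ is close to $f(P)$ for every $P$, and some correlations may need much more tuning than their Bell ratio reveals. Finally, our arguments use an ordering of the variables, so, like the theorem of Ref.~\cite{WS}, they do not apply to causal cycles.

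\appendix
\section{Proof of Theorem~\ref{thm:corr}}
\label{app:corr}

Take the point $\theta$ given by Lemma~\ref{lem:generic} for the set on which Eq.~\eqref{eq:ns} holds. Until the last subsection, all probabilities refer to $\theta$.

Suppose that $e=q_X-d_X$ is positive. A transcendence basis over $F_X$ chosen from the parameters of $K_X$ omits only $d_X$ of them, so it contains at least $e$ whole columns. Fix $e$ such columns, and call them and the corresponding values of $X$ \emph{free}. A polynomial over $F_X$ that vanishes at the free columns vanishes identically. In particular, if the entries of a matrix are polynomials over $F_X$ in the free columns, then substituting other values for those columns cannot increase its rank.

\subsection{A sweep through the variables}

We process the variables from last to first, and mark some of them as \emph{deleted}. For each party $i$ we keep two sets $U_i,W_i$ of unprocessed variables. They may overlap, and they never contain $S_i$. Initially $U_i=\{A_i\}$ and $W_i=\{S_j:j\ne i\}$.

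When $X$ is processed, it is removed from all these sets. If $X$ is not deleted, then $\Pa(X)\setminus\{S_i\}$ is added to each of $U_i,W_i$ that contained $X$. If $X=S_i$ is not deleted, then $\Pa(X)$ is also added to one of $U_i,W_i$, as specified below.

Set $r_i=0$ while $S_i$ is unprocessed. Afterwards, let $r_i$ be the rank of the matrix with entries $\Cov(1_{Y=y},1_{Y'=y'})$, whose rows are indexed by $Y\in U_i$ and $y$, and whose columns are indexed by $Y'\in W_i$ and $y'$. We maintain three properties:
\begin{enumerate}
\item[(a)] $(U_i\indep W_i\,|\,S_i)$ holds while $S_i$ is unprocessed.
\item[(b)] A variable that lies in some $U_i\cap W_i$ when it is processed is deleted.
\item[(c)] $\sum_{X\text{ deleted}}q_X+\sum_ir_i\le\sum_{X\text{ processed}}d_X$.
\end{enumerate}
They hold initially. Removing a variable from the sets preserves (a) and cannot increase the rank of a covariance matrix.

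When the variable being processed is $X=S_i$, we use the matrix
\[
\Gamma(\ell)_{uw}=\sum_p\ell(p)\,\Pr[\Pa(X)=p,\ U_i=u,\ W_i=w].
\]
It is linear in $\ell$, with coefficients in $F_X$. By (a), it has rank at most one at every column $\ell_x=K_X(x|\cdot)$.

\medskip
\emph{Case I: $d_X\ge q_X$.} Delete $X$. The only thing to check is that, if $X=S_i$ and the new value of $r_i$ is positive, then $d_X\ge q_X+r_i$.

Let $\mathbf 1$ be the all-ones vector. The matrix $\Gamma(\mathbf 1)$ is the joint distribution of $U_i$ and $W_i$. Call its rank $\sigma$, and let $\mu$ be the distribution of $U_i$. Subtracting the product of the marginals gives $(I-\mu\mathbf 1^{T})\Gamma(\mathbf 1)$. This has rank at most $\sigma-1$, because the first factor annihilates the vector $\mu$, which lies in the column space of the second. The covariance matrix is obtained from it by summing rows and columns. So $1\le r_i\le\sigma-1$.

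Let $\mathcal V$ be the complex variety of all $\ell$ with $\mathrm{rank}\,\Gamma(\ell)\le1$. It is a cone, so each of its irreducible components contains $0$. Write $\Gamma(\ell_x)=\xi_x\zeta_x^{T}$. These matrices sum to $\Gamma(\mathbf 1)$. By the Cauchy-Binet formula, there are $\sigma$ values of $x$ for which both the $\xi_x$ and the $\zeta_x$ are linearly independent. The corresponding $\ell_x$ span a space of dimension $\sigma$, which meets $\mathcal V$ in just $\sigma$ lines. By the affine dimension theorem, every component of $\mathcal V$ has codimension at least $\sigma-1\ge r_i$.

With $q=q_X$, the parameters of $K_X$ lie on the variety
\[
\Big\{(\ell_1,\dots,\ell_q)\in\mathcal V^{q}\ :\ \mathbf 1-\textstyle\sum_x\ell_x\in\mathcal V\Big\},
\]
which is defined over $F_X$. The last condition fails at the origin, since $\sigma\ge2$, and every component of $\mathcal V^q$ contains the origin. The codimension of this variety is therefore at least $qr_i+1\ge q+r_i$. The transcendence degree over $F_X$ of a point on it is at most its dimension, so $d_X\ge q_X+r_i$.

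\medskip
\emph{Case II: $e=q_X-d_X\ge1$.} Before deciding whether to delete $X$, we examine each party $i$. There are three possibilities.

\emph{1. The setting $S_i$ precedes $X$.} Let $x$ be a free value. If $X$ were in $U_i\cap W_i$, then (a) would give $\Pr[x,s_i]\Pr[s_i]=\Pr[x,s_i]^2$ for all $s_i$. This is a polynomial relation over $F_X$ on a free column, and it fails for the constant column $1/2$ whenever $\Pr[s_i]>0$. So $X\notin U_i\cap W_i$.

Suppose that $X\in U_i\setminus W_i$, and write $u$ for a value of $U_i\setminus\{X\}$. By (a),
\[
\Pr[x,u,w,s_i]\Pr[s_i]=\Pr[x,u,s_i]\Pr[w,s_i].
\]
This equation is linear in the free column, so it holds coefficient by coefficient. That is, it holds with $x$ replaced by any value of $\Pa(X)$. Replacing $X$ by its parents thus preserves (a). The same is true if $X\in W_i\setminus U_i$.

\emph{2. The variable $X$ is $S_i$.} The $2\times2$ minors of $\Gamma(\ell)$ vanish at a free column, and hence for all $\ell$. In a linear space of matrices of rank at most one, either all members share a left factor or all share a right factor. So either $(U_i\indep W_i\,\Pa(X))$ or $(U_i\,\Pa(X)\indep W_i)$. If $X$ is kept, we add $\Pa(X)$ to $W_i$ in the first case, and otherwise to $U_i$. Whether or not $X$ is deleted, $r_i$ remains zero.

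\emph{3. The setting $S_i$ comes after $X$.} Let $r^-$ be the rank obtained by removing $X$ from both sets, and $r^+$ the rank obtained by replacing it with its parents. We claim that
\begin{equation}\label{eq:drop}
r_i\ge r^-+e\qquad\text{if }X\in U_i\cap W_i\text{ or }r^+>r_i .
\end{equation}
Pass to the submatrix that retains, among the indicators of $X$, only those of the free values.

If $X\in U_i\cap W_i$, substitute the constant $1/(e+1)$ for every entry of the free columns. The covariances of these indicators with earlier variables then vanish. Their covariances with each other form the nonsingular $e\times e$ matrix $I/(e+1)-\mathbf 1\mathbf 1^T/(e+1)^2$. The rank becomes $r^-+e$, so $r_i\ge r^-+e$.

If $X$ lies in just one of the two sets, substitute for each free column the indicator of a value of a single parent. In this way any $e$ of the rows or columns contributed by the parents can be reproduced. So $r_i\ge\min(r^+,r^-+e)$, and if $r^+>r_i$ the minimum must be $r^-+e$. If $X$ lies in neither set, then $r^+=r_i$. This proves Eq.~\eqref{eq:drop}.

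We now delete $X$ exactly when the condition in Eq.~\eqref{eq:drop} holds for some party of the third kind. If $X$ is deleted, the left side of (c) grows by at most $q_X-e=d_X$. If $X$ is kept, it lies in no $U_i\cap W_i$, and no $r_i$ grows. So (a), (b) and (c) are preserved.

\subsection{The remaining structure is local}

Let $D$ be the final set of deleted variables, and put $\nu=\prod_{X\in D}|X|$. By (c), $\nu\le2^k$. For the rest of the proof, parents, children and ancestors are taken in the graph $G-D$.

Let $\bar U_i$ and $\bar W_i$ be the sets of undeleted variables that ever belonged to $U_i$ and $W_i$, respectively. A variable stays in such a set until it is processed, so $\bar U_i$ and $\bar W_i$ are disjoint by (b). Each of them contains all parents of its members, other than $S_i$. Let $E$ be the set of ancestors of the undeleted settings. Let $J$ be the set of parties $i$ for which $S_i$ was kept and its parents were added to $U_i$.

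If $i\notin J$, then $E\subseteq\bar W_i\cup\{S_i\}$, so $\bar U_i$ does not meet $E$.

If $i\in J$, let $E_i\subseteq\bar U_i\cup\{S_i\}$ be the set of ancestors of $S_i$. The set $E_i\cup\bar W_i$ is closed under taking parents and contains all undeleted settings, so $E\setminus E_i\subseteq\bar W_i$. It follows that $\bar U_i\cap E\subseteq E_i$, and that $S_i$ is the only member of $E_i$ that can have a child in $E\setminus E_i$.

For distinct $i,j\in J$ we have $S_i\in\bar W_j$, so $S_i\notin E_j$, and likewise $S_j\notin E_i$. A directed path from $E_i$ to $S_j$ would have to leave $E_i$ through $S_i$, which would put $S_i$ in $E_j$. So $E_i$ and $E_j$ are disjoint.

Now take the model that produces $P$. For each joint value $c$ of $D$, let $P_c$ be the model in which the variables of $D$ are set to $c$ and the other tables are unchanged. In $P_c$, the event that the settings equal $s$ is an intersection of events on disjoint blocks of noise. For each $i\in J$ there is the event $S_i=s_i$, on the block $E_i$. The requirement on the other settings, after the values $s_i$ for $i\in J$ have been substituted, is an event on the block $E\setminus\bigcup_{i\in J}E_i$.

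Given $s$, the blocks $E_i$ and the noise $\lambda$ outside $E$ are therefore independent. The distribution of $\lambda$ does not depend on $s$, and that of block $E_i$ depends only on $s_i$. The outcome $A_i$ is a function of $s_i$ and the noise on $\bar U_i$. Hence it is a function of $s_i$, $\lambda$ and, if $i\in J$, the noise on $E_i$. So $P_c(a,s)=P_c(s)Q_c(a|s)$ with $Q_c$ local.

Dropping the factors $K_X\le1$ for $X\in D$ from the product of tables gives $P\le\sum_cP_c$. Therefore
\[
P(a,s)\le\sum_cP_c(s)Q_c(a|s)\le\nu^2\Big(\frac1\nu\sum_cP_c(s)\Big)\Big(\frac1\nu\sum_cQ_c(a|s)\Big),
\]
and $R(P)\le\nu^2\le4^k$. \ \rule{0.5em}{0.5em}

\end{document}
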